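\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\El}{\mathcal E}

\title{The Price of Determinism in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of $n$ samples from $\{0,1\}^d$ can support exponentially many adaptively chosen statistical queries as long as $d$ is well below $n^2$. For $d\gg n$, however, every known algorithm with this guarantee is randomized. Cohen, Kaplan, Mansour, Sapir, Stemmer and Tsfadia recently showed that deterministic algorithms fail after $O(n\log n)$ queries, but their construction needs dimension about $n^2\log n$. This left open whether randomness is needed anywhere in the range where exponentially many queries are possible.

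We show that it is. Every algorithm with $n$ samples and $b$ random bits can be made to fail with $O(n\log n+b)$ queries, already in dimension $O(n\log n+b)$. This separates deterministic from randomized algorithms exponentially. We also give algorithms that match this dimension up to a factor of $O(\log(2+q/d))$ for $q$ queries, whenever there are enough samples for private multiplicative weights. In particular, the deterministic sample complexity of $\Theta(d)$ queries at constant accuracy is $\Theta(d/\log d)$. The lower bound adapts an idea from Elder's work on Bayesian adaptive data analysis: a slight shift of a uniformly distributed count cannot be hidden by any accurate answering rule.
\end{abstract}

\section{Introduction}

An analyst who returns to the same data many times, choosing each question after seeing the previous answers, will eventually overfit. The algorithms that best delay this come from differential privacy, and they work by adding noise. Noise has drawbacks of its own, though. Two runs of the same analysis give different results, and the coins must be kept secret. It is natural to ask whether some deterministic rule, perhaps a sufficiently clever form of rounding, could do the same job.

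This question has recently been answered for data of very high dimension \cite{ckmsst}. In that regime no algorithm does especially well, and randomness improves the number of queries from roughly linear to roughly quadratic. The strongest guarantees in the field concern data of lower dimension, where the number of queries can be exponential. For such data, no separation between deterministic and randomized algorithms was known.

In this paper we locate the dimension at which randomness becomes necessary. Our main tool comes from Elder \cite{elder}, who studied a different problem, in which the two players share a prior. He showed that no rounding or noising of the posterior mean can conceal what the algorithm knows. We apply his counting argument to arbitrary algorithms, using a set of hypotheses that exists only in the analysis in place of the prior.

\subsection{The Adaptive Problem with Few Random Bits}

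We work in the model of Dwork, Feldman, Hardt, Pitassi, Reingold and Roth (DFHPRR) \cite{dfhprr-stoc}, with a budget on randomness. As in \cite{elder}, the players are a \emph{curator} (he) and an \emph{analyst} (she). Logarithms are base two.

\begin{center}\fbox{\begin{minipage}{4.5in}\textbf{Adaptive Data Analysis with $b$ Random Bits}

The universe is $\X=\{0,1\}^d$, and $p$ is a distribution on $\X$.

The curator gets a sequence of $n$ independent samples from $p$ and a private uniform seed $\sigma\in\{0,1\}^b$.

In each of $q$ rounds, the analyst picks a query $f:\X\to[0,1]$. The curator answers with a real number, which is a function of his samples, his seed and the queries so far.

The curator is \emph{accurate} if, for every $p$ and every analyst, with probability at least $9/10$ every answer is within $1/10$ of $\E_pf$.
\end{minipage}}\end{center}

The curator is \emph{deterministic} if $b=0$. He sees each query in full, and neither player is computationally bounded. A query with values in $\{0,1\}$ is a \emph{counting query}.

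\subsection{Previous Upper Bounds}

There are two standard ways to answer exponentially many queries. The first is deterministic. DFHPRR \cite{dfhprr-nips} showed that a noiseless version of the median mechanism \cite{rr} produces transcripts with short descriptions, so that $n=O(d\log q)$ samples suffice.

The second uses private multiplicative weights \cite{hr} and needs quadratically fewer samples in terms of $d$. We will use the following form of the guarantee, due to Bassily, Nissim, Smith, Steinke, Stemmer and Ullman.

\begin{thm}[\cite{bnsssu}]\label{pmw}
There is a constant $C_0$ such that for all $d\ge1$ and $q\ge2$, some curator with unlimited randomness and $\lceil C_0\sqrt d\log q\rceil$ samples has the following property. For every distribution and analyst, with probability at least $0.99$ all $q$ answers have error at most $0.01$.
\end{thm}

\subsection{Previous Lower Bounds}

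Hardt and Ullman \cite{hu} and Steinke and Ullman \cite{su} showed that once the dimension is around $n^2$, every curator fails after around $n^2$ queries. These attacks work equally well against randomized and deterministic curators.

The closest work to ours is that of Cohen, Kaplan, Mansour, Sapir, Stemmer and Tsfadia (CKMSST) \cite{ckmsst}. They defeat every curator with $b$ random bits using $O(n\log n+b)$ queries, in dimension
\[d=O(n^2\log n+nb).\]
Their analyst keeps the list of data sets consistent with the answers so far, and repeatedly finds a query on which that list is divided. The difficulty is that the curator can learn about $p$ by reading the queries. CKMSST allow for a leak of about $n$ bits per round, and make each data point long enough to absorb the total leak over all rounds.

In terms of the dimension, their theorem says that a deterministic curator needs roughly $\sqrt d$ samples, which is also what a randomized curator needs. So it leaves the following question open: \emph{can a deterministic curator match Theorem \ref{pmw}, or does he need a nearly linear number of samples in $d$?}

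\subsection{Summary of Results}

We show that the nearly linear dependence is necessary. The relevant resource is $n\log n+b$, which counts the curator's seed together with the randomness in the order of his samples.

\begin{thm}[Informal, see Theorems \ref{main} and \ref{upper}]
Every accurate curator satisfies
\[n\log(2n)+b=\Omega(\min\{q,d\}).\]
Conversely, for a large enough constant $C$, an accurate curator exists whenever $n\ge C\sqrt d\log q$ and $n\log n+b\ge Cd\log(2+q/d)$.
\end{thm}

For example, in a suitable dimension $d=\Theta(n\log n)$, deterministic curators can answer only $O(n\log n)$ queries, while randomized curators can answer $2^{\Omega(\sqrt{n/\log n})}$.

Section \ref{game} reduces the lower bound to a finite game. Several ingredients there and in Section \ref{extract} come from CKMSST: shrinking a list of consistent data sets, reducing each answer to one bit, setting aside commonly used points, and moving along a sequence of thresholds.

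Section \ref{extract} replaces their coupling argument with Elder's count. It finds a single query that makes progress under many distributions at once. Apart from one linear constraint on each point of the support, restricting to those distributions costs only $O(\log n)$ bits. Section \ref{attack} shows that these small costs can be absorbed, using a version of the thickness argument of Raz and McKenzie \cite{rm}. Section \ref{curators} gives the upper bound, and Section \ref{disc} describes what remains open.

\section{A Game on a Classification Model}\label{game}

Fix a curator with $n\ge1$ samples and $b\ge0$ random bits. Through the end of Section \ref{attack}, we set
\[D=\lceil2\log n\rceil+12,\qquad N=2^D,\qquad q=3(nD+b),\qquad m=31q.\]
Since $n\le2^{D/2-6}$, and $210D\le2^{D/2+6}$ for $D\ge12$, we have
\begin{equation}N\ge210\,nD.\label{big}\end{equation}

\subsection{Hypotheses and Queries}

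We use a classification model in the sense of \cite{elder}. The universe is $[N]\times\F_2^m$, and we call the two parts of a point its \emph{row} and its \emph{label}. A \emph{hypothesis} $\ell=(\ell_1,\dotsc,\ell_N)$ assigns a label to each row, and $p_\ell$ is the uniform distribution on the $N$ points $(i,\ell_i)$.

All of our queries are \emph{parity queries}. These have the form $f(i,z)=f_i(z)$, where each $f_i:\F_2^m\to\F_2$ is an affine function, possibly constant, whose output we read as the real number $0$ or $1$. The \emph{value} of $f$ under $\ell$ is $\E_{p_\ell}f$, the fraction of rows with $f_i(\ell_i)=1$.

The analyst keeps only one bit of each answer. The \emph{verdict} is $1$ if the answer is at least $1/2$, and $0$ otherwise. Verdict $1$ is \emph{absurd} for $\ell$ and $f$ if the value is at most $1/10$, and verdict $0$ is absurd if the value is at least $9/10$. An absurd verdict means an error of at least $2/5$.

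\subsection{What the Analyst Tracks}

Given $\ell$, the curator's behavior is determined by his \emph{state}
\[\omega=(i_1,\dotsc,i_n,\sigma)\in\Omega:=[N]^n\times\{0,1\}^b,\]
which lists the rows of his samples and his seed. We say that $\omega$ \emph{uses} the rows $i_1,\dotsc,i_n$. The true state is uniform on $\Omega$, and $|\Omega|=2^{q/3}$.

A \emph{transcript} $\tau$ is a sequence of parity queries, each followed by a verdict, and its length is the number of queries. Let $H(\ell,\tau)\subset\Omega$ be the set of states in which the curator, holding the labels given by $\ell$, responds to these queries with these verdicts.

A row is \emph{exposed} for $\ell$ at $\tau$ if, for some prefix $\tau'$ of $\tau$ (possibly $\tau$ itself), it is used by more than $|H(\ell,\tau')|/(2D)$ of the states in $H(\ell,\tau')$. Write $B(\ell,\tau)$ for the set of exposed rows. This set can only grow as the transcript is extended. It starts out empty, because each row is used by at most an $n/N<1/(2D)$ fraction of $\Omega$.

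\subsection{Safe Transcripts}

\begin{defn}
A transcript $\tau$ is \emph{alive} for $\ell$ if none of its verdicts is absurd for $\ell$, the set $H(\ell,\tau)$ is nonempty, and $|B(\ell,\tau)|\le20nD$.

A transcript of length $q$ is \emph{safe} for $\ell$ if it is alive. A shorter transcript $\tau$ is safe for $\ell$ if it is alive and, for every parity query $f$, there is a verdict $c$ such that $(\tau,f,c)$ is safe for $\ell$.
\end{defn}

This describes a game in which the verdicts are chosen by an opponent, who may choose very unlikely ones. The analyst wins that game if she exposes too many rows, which is not a real victory. The next lemma shows that this rarely happens against the actual curator.

\begin{lem}\label{reduction}
If the empty transcript is not safe for $\ell$, then some deterministic analyst, asking at most $q$ parity queries about $p_\ell$, obtains an absurd verdict with probability at least $9/10$.
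\end{lem}
\begin{proof}
A transcript that is alive but not safe has length less than $q$, and there is a query for which neither extension is safe. The analyst asks such a query as long as the transcript is alive, and then stops. She stops within $q$ rounds. The true state always belongs to $H(\ell,\tau)$, so when she stops, either some verdict was absurd or more than $20nD$ rows are exposed.

Let $\tau_t$ be the transcript after $t$ rounds, left unchanged once she stops. Her strategy is deterministic, so conditioned on $\tau_t$, the true state is uniform on $H(\ell,\tau_t)$. The fraction of $H(\ell,\tau_t)$ that uses a given row is therefore a nonnegative martingale, starting at no more than $n/N$. By Doob's maximal inequality, it ever exceeds $1/(2D)$ with probability at most $2Dn/N$. So the expected number of exposed rows is at most $2nD$, and by Markov's inequality it exceeds $20nD$ with probability at most $1/10$.
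\end{proof}

It remains to show that the empty transcript cannot be safe for every hypothesis. The benefit of this reformulation is that we can now follow a single transcript, discarding hypotheses as we go.

\section{Extracting a Bit from Any Curator}\label{extract}

Fix a transcript $\tau$ that is alive for $\ell$, and consider a next query $f$. We say that $\ell$ has \emph{color} $c\in\{0,1\}$ if verdict $c$ is not absurd for $\ell$ and $f$, and more than $3/4$ of the states in $H(\ell,\tau)$ give verdict $c$. If $\ell$ has neither color, we call $f$ \emph{productive} for $\ell$. After a productive query, either the verdict is absurd or $|H(\ell,\tau)|$ falls to at most $3/4$ of its previous value.

\subsection{Neighboring Hypotheses}

The only fact we need about the curator is that he cannot react to labels he has not sampled.

\begin{lem}\label{neighbors}
Suppose $\tau$ is alive for $\ell$ and $\ell'$, and these hypotheses agree outside a set $W$ of at most $D$ rows, none of which is exposed for either. Then no query gives $\ell$ color $1$ and $\ell'$ color $0$.
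\end{lem}
\begin{proof}
A state that uses no row of $W$ gives the curator the same input under both hypotheses. So $H(\ell,\tau)$ and $H(\ell',\tau)$ contain the same set $H_0$ of such states, and each state in $H_0$ gives the same next verdict under both. Since no row of $W$ is exposed, $H_0$ is at least half of $H(\ell,\tau)$ and at least half of $H(\ell',\tau)$.

If $\ell$ has color $1$, then fewer than $|H(\ell,\tau)|/4\le|H_0|/2$ states of $H_0$ give verdict $0$. If $\ell'$ has color $0$, then likewise fewer than $|H_0|/2$ give verdict $1$. These cannot both hold.
\end{proof}

\subsection{Boxes and Check Rows}

We will maintain a set $\El$ of \emph{eligible} hypotheses. It lies in a \emph{box} $Z=Z_1\times\dotsb\times Z_N$, whose \emph{sides} $Z_i$ are affine subspaces of $\F_2^m$. The \emph{density} of $\El$ is $|\El|/|Z|$.

To apply Lemma \ref{neighbors}, we need $\El$ to contain many pairs of nearby hypotheses. But $\El$ could come to resemble an error-correcting code, in which no single label can be changed on its own. So we designate a few rows that are allowed to change in compensation, like the check symbols of a systematic code.

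\begin{defn}
A set $J\subset[N]$ is a set of \emph{check rows} for $\El$ if any two members of $\El$ that agree outside $J$ are equal. Given $J$ and a row $j\notin J$, the \emph{$j$-fibers} are the classes into which $\El$ is divided by agreement outside $J\cup\{j\}$. Row $j$ is \emph{loose} if there are at most $|\El|/(16N^2)$ of these fibers.
\end{defn}

Distinct members of a $j$-fiber have distinct labels in row $j$, since otherwise they would agree outside $J$. Also, $J$ remains a set of check rows if we shrink $J$ or $\El$.

\subsection{The Uniform Count}

Elder's attack \cite[Section 6]{elder} adds a tiny signal to a count that is uniformly distributed over a long range. Shifting such a count by one step changes its distribution only at the two ends of the range, and at the ends, accuracy dictates which side of $1/2$ the answer falls on. The frequency of answers above $1/2$ therefore reveals the shift, whatever the curator does in between. (The fingerprinting lemma of Bun, Steinke and Ullman \cite{bsu} is a close relative.)

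Our count is the number of rows on which the query equals $1$, and we shift it by moving to a neighboring hypothesis. The frequency of color $1$ must respond to this shift, yet Lemma \ref{neighbors} forbids neighbors from having opposite colors. So many hypotheses must have no color at all.

\begin{lem}\label{count}
Let $\El$ be a set of density $\rho>0$ in a box $Z$ whose sides have positive dimension. Suppose that $\tau$ is alive for every $\ell\in\El$, with the same exposed set $B$. Let $J$ be a set of fewer than $D$ check rows, disjoint from $B$, and suppose every row outside $B\cup J$ is loose.

Then there are a parity query $f$, a box $Z'\subset Z$ in which each side has lost at most one dimension, and a set $\El'\subset\El\cap Z'$ of density at least $\rho/(2N+2)$ in $Z'$, such that $f$ is productive for every $\ell\in\El'$.
\end{lem}
\begin{proof}
Call the rows outside $B\cup J$ \emph{free}, and list them as $j_1,\dotsc,j_L$. By \eqref{big}, $L\ge N-21nD\ge0.9N$.

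Choose $f$ at random as follows. On rows that are not free, $f_i=0$. Independently for each free row $i$, let $f_i$ be uniform among the affine functions that are not constant on $Z_i$. Each $f_i(z)$ is then a uniform bit. Moreover, for distinct $z,z'\in Z_i$,
\begin{equation}\E\big[(-1)^{f_i(z)+f_i(z')}\big]\le0,\label{pairwise}\end{equation}
because the average over all affine functions is zero and every excluded function contributes $+1$.

For $0\le s\le L$, define \emph{level $s$} to be the set of $\ell\in Z$ such that $f_i(\ell_i)=1$ on the rows $j_1,\dotsc,j_s$ and $f_i(\ell_i)=0$ on the rows $j_{s+1},\dotsc,j_L$. Each level is a box of size $2^{-L}|Z|$, in which each side has lost at most one dimension, and the value of $f$ throughout level $s$ is $s/N$. The expected number of members of $\El$ in any one level is
\[\mu:=2^{-L}|\El|.\]
Among the members of $\El$ in level $s$, let $u_s$ be the number with color $1$, and let $v_s$ be the number with no color. Verdict $1$ is absurd in level $0$ and verdict $0$ is absurd in level $L$, so
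\begin{equation}u_0=0\qquad\text{and}\qquad\E[u_L+v_L]=\mu.\label{ends}\end{equation}

Now fix $s\ge1$, write $j=j_s$, and compare levels $s-1$ and $s$. These prescribe the same bits on all free rows other than $j$, and the members of a $j$-fiber share their labels on those rows. Call a $j$-fiber \emph{active} if $f$ takes the prescribed bits there. This has probability $2^{-(L-1)}$ and is independent of $f_j$. Inactive fibers meet neither level. For a fiber $\Phi$ and $c\in\{0,1\}$, let $a_c(\Phi)$ be the number of its members with $f_j(\ell_j)=c$. An active fiber has $a_0(\Phi)$ members in level $s-1$ and $a_1(\Phi)$ members in level $s$.

Consider the contribution of an active fiber to $u_s-u_{s-1}-v_{s-1}$. If it has no member of color $1$, the contribution is at most zero. Otherwise, by Lemma \ref{neighbors} with $W=J\cup\{j\}$, it has no member of color $0$. It then contributes exactly $a_0(\Phi)$ to $u_{s-1}+v_{s-1}$ and at most $a_1(\Phi)$ to $u_s$. Therefore
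\[u_s-u_{s-1}-v_{s-1}\le\sum_{\Phi\text{ active}}|a_1(\Phi)-a_0(\Phi)|.\]
The members of $\Phi$ have distinct labels in row $j$, so \eqref{pairwise} gives $\E[(a_1(\Phi)-a_0(\Phi))^2]\le|\Phi|$. Using this, the Cauchy--Schwarz inequality, and the looseness of $j$,
\[\E[u_s-u_{s-1}-v_{s-1}]\le2^{-(L-1)}\sum_\Phi\sqrt{|\Phi|}\le2^{-(L-1)}\sqrt{\frac{|\El|}{16N^2}\cdot|\El|}=\frac\mu{2N}.\]
Summing over $s=1,\dotsc,L$ and applying \eqref{ends},
\[\sum_{s=0}^L\E[v_s]\ge\mu-\frac{L\mu}{2N}\ge\frac\mu2.\]
Hence $v_s\ge\mu/(2N+2)$ for some $f$ and $s$. Let $Z'$ be that level, and let $\El'$ consist of the members of $\El\cap Z'$ with no color. Since $\mu/|Z'|=\rho$, the density is as claimed.
\end{proof}

\section{Building the Attack}\label{attack}

Lemma \ref{count} may keep only an exponentially small fraction of the hypotheses, but almost all of this loss is accounted for by the box, at one bit per label. The density falls by only a factor of $O(N)$. Over $q$ rounds this amounts to $O(qD)$ bits, which is about the length of $D$ labels. That is why $D$ check rows will be enough.

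\begin{thm}\label{main}
Let $D=\lceil2\log n\rceil+12$ and $q=3(nD+b)$, and suppose $d\ge32q$. For every curator on $\{0,1\}^d$ with $n$ samples and $b$ random bits, there are a distribution and a deterministic analyst asking at most $q$ counting queries such that, with probability at least $9/10$, some answer has error at least $2/5$.
\end{thm}
\begin{proof}
Since $D+m\le32q$, we can embed $[N]\times\F_2^m$ in $\{0,1\}^d$ and extend all queries by zero. By Lemma \ref{reduction}, it suffices to derive a contradiction from the assumption that the empty transcript is safe for every hypothesis.

For $t=0,1,\dotsc,q$, we construct a transcript $\tau$ of length $t$, a box $Z$ with sides of dimension at least $m-t$, a set $\El\subset Z$, and disjoint sets of rows $B$ and $J$, such that:
\begin{itemize}
\item[(a)] For every $\ell\in\El$, the transcript $\tau$ is safe, $B(\ell,\tau)=B$, and $|H(\ell,\tau)|\le(3/4)^t|\Omega|$.
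\item[(b)] $J$ is a set of check rows for $\El$.
\item[(c)] The density of $\El$ in $Z$ is at least $N^{-(2t+4|B|+3|J|)}$.
\end{itemize}
For $t=0$, let $\El=Z$ consist of all hypotheses and let $B=J=\emptyset$.

\emph{There are few check rows.} We first show that these conditions force $|J|<D$. By (b), a member of $\El$ is determined by its labels outside $J$. Each side has dimension at least $m-q=30q$, so the density is at most $2^{-30q|J|}$. Comparing with (c) gives
\[30q|J|\le D\,(2t+4|B|+3|J|).\]
By (c), $\El$ is nonempty, so (a) gives $|B|\le20nD\le20q/3$. Since also $t\le q$ and $3D\le q$,
\[29q|J|\le D\left(2q+\frac{80q}3\right)<29qD,\]
as claimed. Now suppose that $t<q$. We advance to $t+1$ in three steps.

\emph{Making rows loose.} While some row $j\notin B\cup J$ is not loose, keep one hypothesis from each $j$-fiber, discard the rest, and add $j$ to $J$. This preserves (a) and (b). It divides $|\El|$ by at most $16N^2\le N^3$, so it preserves (c) as well. The process ends because $J$ grows each time, and then every row outside $B\cup J$ is loose.

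\emph{Choosing the query.} Lemma \ref{count} now applies. Let $f$, $Z'$ and $\El'$ be the query, box and set that it provides.

\emph{Choosing the verdict.} For each $\ell\in\El'$, safety provides a verdict $c_\ell$ such that $(\tau,f,c_\ell)$ is safe for $\ell$. Let $\Delta_\ell\subset[N]\setminus B$ be the set of rows that this extension newly exposes. Since
\[\sum_{c\in\{0,1\}}\sum_{\Delta\subset[N]}N^{-|\Delta|}=2\left(1+\frac1N\right)^N<6,\]
some pair $(c,\Delta)$ equals $(c_\ell,\Delta_\ell)$ for at least an $N^{-|\Delta|}/6$ fraction of $\El'$. These hypotheses form the new $\El$. Replace $\tau$ by $(\tau,f,c)$, $Z$ by $Z'$, $B$ by $B\cup\Delta$, and $J$ by $J\setminus\Delta$.

We check the three conditions. For each remaining $\ell$, the new transcript is safe, so $c$ is not absurd. As $f$ was productive for $\ell$, at most $3/4$ of the states survive, which gives (a). Condition (b) holds because $\El$ and $J$ have only shrunk. In the last two steps, the density was divided by at most
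\[(2N+2)\cdot6N^{|\Delta|}\le N^{2+|\Delta|},\]
while $2t+4|B|+3|J|$ increased by $2+4|\Delta|-3|J\cap\Delta|\ge2+|\Delta|$. This gives (c).

Finally, take any $\ell\in\El$ at time $t=q$. By (a),
\[|H(\ell,\tau)|\le(3/4)^q\,2^{q/3}=(27/32)^{q/3}<1.\]
So $H(\ell,\tau)$ is empty, contradicting the fact that $\tau$ is safe for $\ell$.
\end{proof}

\section{Curators with Few Random Bits}\label{curators}

We now return to arbitrary $q\ge2$ and $d\ge1$, and show that both terms in $n\log n+b$ correspond to something a curator can use. The first step is to shorten the seed in Theorem \ref{pmw}.

\begin{lem}\label{shortseed}
There is a curator with $n_0=O(\sqrt d\log q)$ samples and $b_0=O(d\log(2+q/d))$ random bits who, for every distribution and analyst, answers all $q$ queries to within $1/10$ with probability at least $0.97$.
\end{lem}

The idea is that only $O(d)$ of the answers need to depend on the data, so there are few enough analysts for a union bound over a short list of random tapes. This combines known techniques, and we give the details in Appendix A.

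The second step is to find a seed inside the sample. If the sample has many distinct points, their order supplies one, by the extraction method of Elias \cite{elias}. If it has few distinct points, the curator has already learned the distribution.

\begin{thm}\label{upper}
There is a constant $C$ such that an accurate curator with $n$ samples and $b$ random bits exists whenever
\[n\ge C\sqrt d\log q\qquad\text{and}\qquad n\log n+b\ge Cd\log(2+q/d).\]
\end{thm}
\begin{proof}
Take $C$ large enough that $n\ge2n_0$. If $b\ge b_0$, use Lemma \ref{shortseed}. Otherwise, for large $C$ we have $n\log n\ge(C/2)d\log(2+q/d)$, and we give a deterministic curator. He looks at his first $h=\lfloor n/2\rfloor$ samples $x_1,\dotsc,x_h$.

Suppose they contain more than $h/1000$ distinct points. Then their multiset has $M\ge\lceil h/1000\rceil!$ orderings, and conditioned on the multiset, the observed ordering is uniform among these. Since $\log M=\Omega(n\log n)$, we have $M\ge100\cdot2^{b_0}$ when $C$ is large. The curator takes the lexicographic rank of the observed ordering modulo $2^{b_0}$. This is within total variation distance $0.01$ of uniform, and it is independent of the remaining samples. He uses it as the seed for Lemma \ref{shortseed} on those samples, and fails with conditional probability at most $0.04$.

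If instead there are at most $h/1000$ distinct points, he answers according to the empirical distribution $\hat p$ of $x_1,\dotsc,x_h$. He can then fail only if $\hat p$ is more than $0.1$ from $p$ in total variation. In that case, the set $A=\{x:\hat p(x)>p(x)\}$ satisfies $\hat p(A)-p(A)>0.1$, and it has the form $\{x_i:i\in I\}$ for some $I\subset[h]$ with $|I|\le h/1000$.

We bound the unconditional probability that such an $I$ exists. Fix $I$ and condition on the samples that it indexes. The number of other samples in $\{x_i:i\in I\}$ would have to exceed its mean by $0.099h$, which has probability at most $e^{-0.019h}$ by Hoeffding's inequality. There are at most $(1000e)^{h/1000}\le e^{0.008h}$ choices of $I$. So this case contributes at most $e^{-0.011h}\le0.01$, and the total failure probability is at most $0.05$.
\end{proof}

\begin{cor}\label{consequences}
The following hold for a large enough constant $C$.
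\begin{enumerate}
\item[(i)] For $q=\Theta(d)$, the least number of samples for an accurate deterministic curator is $\Theta(d/\log d)$. For $d\le q\le d^{O(1)}$, it lies between $\Omega(d/\log d)$ and $O(d)$. With randomness, $O(\sqrt d\log d)$ samples suffice in both cases.
\item[(ii)] In some dimension $d=\Theta(n\log n)$, accurate deterministic curators answer only $O(n\log n)$ queries, while a randomized curator answers $2^{\Omega(\sqrt{n/\log n})}$.
\item[(iii)] If $q\ge d\ge Cn\log n$ and $n\ge C\sqrt d\log q$, then the least number of random bits for an accurate curator lies between $\Omega(d)$ and $O(d\log(2+q/d))$.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem \ref{main}, an accurate curator has $\min\{q,d/32\}<3(nD+b)$. This gives all three lower bounds, with $d=96nD$ in (ii). The upper bounds follow from Theorems \ref{pmw} and \ref{upper}.
\end{proof}

\section{Discussion}\label{disc}

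\subsection{What the Analyst Knows}

Our analyst knows both the distribution and the curator's algorithm, as does the analyst of CKMSST. The eligible set plays the role of a posterior in the proof, but it is not a prior shared by the players. In particular, we make no claim about the Bayesian model of \cite{elder} or the balanced model of Nissim, Stemmer and Tsfadia \cite{nst}.

The dependence on the curator cannot be removed. As CKMSST point out, a single attack that defeated every deterministic curator would, by averaging, defeat every randomized one. In our dimension, this would contradict Theorem \ref{pmw}.

\subsection{Computation}

The queries of CKMSST are truth tables of exponential size. Ours have descriptions of $N(m+1)$ bits, which is polynomial in $n$ and $b$, and they are easy to evaluate. Finding them is another matter, and we do not give an efficient way to do it. If pseudorandom generators exist, deterministic curators can answer nearly quadratically many queries from efficient analysts \cite[Observation 1.1]{ckmsst}.

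\subsection{Remaining Gaps}

For $q\ge d$, our two conditions on $n\log n+b$ differ by a factor of $O(\log(2+q/d))$. In the upper bound, this factor pays for recording \emph{which} rounds depend on the data. Our analyst makes no use of that information, and we do not know whether she could. We have also treated only constant accuracy, and the best dependence on the error remains open.

\section{Conclusions}

When does a curator need to flip coins? For polynomially many queries, the answer changes at a dimension nearly linear in the number of samples. Below it, he can be deterministic. Above it, he needs a number of random bits roughly proportional to the dimension, or to the number of queries if that is smaller. So the quadratic saving of private multiplicative weights over description-length methods cannot be obtained by any form of deterministic rounding.

The reason is the one Elder found for posterior means. An accurate curator has to change his verdict somewhere between the values $0$ and $1$, and a uniformly distributed count lands there with noticeable probability. Because that probability is only polynomially small, the argument can be repeated once for every few bits in a data point.

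\section*{Appendix A: Shortening the Seed}

Here we prove Lemma \ref{shortseed}. We compress the transcript with the multiplicative weights rule of \cite{hr}, and then apply Newman's sampling argument \cite{newman}. Hoza and Klivans \cite{hk} use a similar count of adaptive strategies to save randomness in adaptive estimation.

\begin{proof}
Let $\mathcal A$ be the curator of Theorem \ref{pmw}, with $n_0=\lceil C_0\sqrt d\log q\rceil$ samples and answers truncated to $[0,1]$.

\emph{Compressing the transcript.} The new curator keeps a proxy distribution $\pi$ on $\X$, initially uniform. Given a query $f$, he rounds its values to the nearest multiple of $0.01$ to obtain $g$, and gets the answer $a$ of $\mathcal A$ to $g$.
\begin{itemize}
\item If $|a-\E_\pi g|\le0.08$, or if he has already made $100d$ updates, he outputs $\E_\pi g$ and records a blank.
\item Otherwise, he makes an \emph{update}. He outputs $a$ rounded to the nearest multiple of $0.1$, and records this output together with the sign $s$ of $a-\E_\pi g$. He then multiplies each $\pi(x)$ by $e^{0.28\,s\,g(x)}$ and renormalizes.
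\end{itemize}
Say that he \emph{succeeds for $p$} if every output is within $0.09$ of the corresponding $\E_pg$.

Suppose all answers of $\mathcal A$ have error at most $0.01$. Then at each update, $s(\E_pg-\E_\pi g)>0.07$. By Hoeffding's lemma, the relative entropy $\mathrm{KL}(p\,\|\,\pi)$, measured in nats, changes by
\[\ln\E_\pi e^{0.28sg}-0.28\,s\,\E_pg\le\frac{0.28^2}8-0.28\cdot0.07=-0.0098.\]
It starts at no more than $d\ln2$ and stays nonnegative, so there are fewer than $100d$ updates. Blank rounds then have error at most $0.09$ and updates have error at most $0.06$, so he succeeds.

\emph{Counting analysts and distributions.} An update has $22$ possible records. So for any length up to $q$, the number of possible sequences of records is at most
\[T=\sum_{i\le100d}\binom qi22^i,\qquad\text{where}\qquad\log T=O(d\log(2+q/d)).\]
Call a map from record sequences of length less than $q$ to rounded queries a \emph{plan}. There are at most $101^{|\X|qT}$ plans. The outputs are determined by the records and the rounded queries, so by induction on the round, every deterministic analyst follows some plan. Each plan, combined with the procedure above, is an analyst for $\mathcal A$. Hence for every plan and distribution, the curator succeeds with probability at least $0.99$.

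Call a distribution a \emph{grid distribution} if all its probabilities are multiples of $1/(200n_0|\X|)$. The number $K$ of pairs consisting of a plan and a grid distribution satisfies
\[\log K\le|\X|\big(7qT+\log(200n_0|\X|+1)\big).\]
Since $\log q\le\log d+\log(2+q/d)$, there is an integer $b_0=O(d\log(2+q/d))$ with $2^{b_0}>5000\ln K$.

\emph{Fixing the tapes.} Draw $2^{b_0}$ independent random tapes for $\mathcal A$. For a given pair, each tape has a probability of failure over the sample, which lies in $[0,1]$ and has mean at most $0.01$. By Hoeffding's inequality, the average of these exceeds $0.02$ with probability at most $\exp(-2^{b_0}/5000)<1/K$. So some list of tapes has average failure probability at most $0.02$ for every pair. Fix this list, and let the seed select a tape from it.

Finally, every distribution $p$ is within total variation distance $1/(200n_0)$ of some grid distribution $p'$. The laws of the two samples are then within distance $0.005$. So against a deterministic analyst and on samples from $p$, the curator succeeds for $p'$ with probability at least $0.975$. In that event, every output is within
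\[0.09+|\E_{p'}g-\E_pg|+|\E_pg-\E_pf|\le0.09+0.005+0.005=0.1\]
of $\E_pf$. Averaging over the analyst's coins extends this to randomized analysts.
\end{proof}

\end{document}
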